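# Recovering Rank Probabilities from Extended Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The reduction of Li and Lin turns ordinal regression into a binary problem whose weights come from a cost matrix. We ask whether the optimal binary classifier retains the whole conditional distribution of the rank. For the costs $|y-k|^\alpha$, we prove that it does for every number of ranks if and only if $\alpha\le2$. For $1\le\alpha<2$, any rank-monotonic estimate of the binary probabilities can be decoded by solving one linear system, and we bound the decoding error with the best constant that does not depend on the number of ranks. For the cubic cost, information is lost with as few as four ranks. In the limit of many ranks, we show that a distribution with density bounded away from zero loses exactly $2\lceil\alpha/2\rceil-2$ real parameters. In particular, the $L^\alpha$-quantiles of a bounded variable always determine its distribution when $1<\alpha\le2$, and fail to do so for every $\alpha>2$.

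## 1 Introduction

In ordinal regression, each example carries one of $K$ ordered labels called *ranks*, and a cost matrix gives the price of each mistake. For instance, a clinic may grade a disease as absent, mild, moderate, or severe, and choose a steep cost to discourage gross errors. Later, it may want the probability of each grade, or the best grade under a different cost. It would be convenient to read these from the model that has already been trained.

Li and Lin [1] reduced ordinal regression to the weighted binary questions "does the rank exceed $k$?", and built a ranking rule from the signs of the answers. Subsequent work gave regret bounds for the rule [2] and studied its consistency under surrogate losses [3]. These results concern the best rank under the training cost. They do not say what else the real-valued answers contain, and a predictor that suffices for one loss need not suffice for another [4].

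Two special cases are classical. With the absolute cost, the answers are cumulative probabilities, and Frank and Hall [5] recovered the rank probabilities by taking differences. With the classification cost, they encode the adjacent-category odds, which determine any distribution of full support [6]. For a real-valued label and the cost $|y-t|^\alpha$, the corresponding objects are the $L^\alpha$-quantiles [7, 8]. They are known to determine the distribution when $\alpha=1$, and when $\alpha=2$, where they are the expectiles of Newey and Powell [9]. We know of no answer for the other exponents. Even the squared cost with finitely many ranks does not follow from [9], because the reduction sees only $K-1$ points of the expectile curve.

In this paper, we settle the question for all power costs and find that the squared cost is exactly the boundary. The positive results also cover all strictly increasing concave costs and a broad family of convex ones. For the convex ones, the key hypothesis is the rank-monotonicity introduced in [1].

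Section 2 formulates the question and derives a decoder. Section 3 treats the costs that lose nothing, together with an error bound, and Section 4 treats the costs that lose information. We measure the loss in the limit of many ranks in Section 5, and conclude in Section 6.

## 2 The decoding framework

We consider costs $\mathcal C_{y,k}=c(|y-k|)$ on the ranks $\{1,\dots,K\}$, where $c$ is strictly increasing and $c(0)=0$. Throughout, $n=K-1$ and

$$w_m=c(m+1)-c(m)\quad(m\ge0),\qquad \delta_0=w_0,\qquad \delta_m=w_m-w_{m-1}\quad(m\ge1).$$

### 2.1 What the binary classifier learns

The reduction [1] replaces an example $(\mathbf x,y)$ by the extended inputs $(\mathbf x,k)$, $1\le k\le n$. The $k$-th one is labeled positive if $k<y$, and has weight $|\mathcal C_{y,k}-\mathcal C_{y,k+1}|$. Fix $\mathbf x$ and let $p_y=P(y\mid\mathbf x)$. The expected negative and positive weights at $(\mathbf x,k)$ are

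$$u_k=\sum_{y\le k}w_{k-y}\,p_y,\qquad v_k=\sum_{y>k}w_{y-k-1}\,p_y .$$

With $s_k=u_k+v_k>0$, the *binary posterior* is $\eta_k(\mathbf p)=v_k/s_k$.

For a margin loss $\ell$, the conditional risk of the output $f=f(\mathbf x,k)$ is $s_k[\eta_k\ell(f)+(1-\eta_k)\ell(-f)]$. Thus the optimal outputs depend on $\mathbf p$ only through $\boldsymbol\eta$, whatever the loss, and the factor $s_k$ is not learned. With the logistic loss, the optimal outputs also determine $\boldsymbol\eta$. We therefore call the cost *lossless* for $K$ ranks if $\mathbf p\mapsto\boldsymbol\eta(\mathbf p)$ is one-to-one on the probability simplex.

A vector is *rank-monotonic* if it is non-increasing in $k$. When $c$ is convex, $u_k$ is non-decreasing and $v_k$ is non-increasing, so $\boldsymbol\eta$ is rank-monotonic.

Convexity does not make a cost lossless. Take $c(t)=t^3$ and $K=4$, so that $(w_0,w_1,w_2)=(1,7,19)$. The two distributions in Table 1 have the same binary posterior. Yet each gives probability $1/3$ to a rank that the other rules out, and their medians differ.

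Table 1: Two distributions that the cubic cost cannot distinguish

| $42\,\mathbf p$ | $42\,\mathbf u$ | $42\,\mathbf v$ | $\boldsymbol\eta$ | median |
|---|---|---|---|---|
| $(15,0,14,13)$ | $(15,105,299)$ | $(345,105,13)$ | $(\frac{23}{24},\frac12,\frac1{24})$ | 3 |
| $(13,14,0,15)$ | $(13,105,345)$ | $(299,105,15)$ | $(\frac{23}{24},\frac12,\frac1{24})$ | 2 |

Our main result locates the exponent at which such examples appear. It follows from Theorems 2–5.

**Theorem 1 (critical exponent)** *Let $c(t)=t^\alpha$ with $\alpha>0$. If $\alpha\le2$, the cost is lossless for every $K$. If $\alpha>2$, it fails to be lossless for all sufficiently large $K$.*

### 2.2 Decoding by a linear system

Let $F_k=p_1+\dots+p_k$ for $1\le k\le n$, and let $\mathbf L$ be the $n\times n$ lower triangular matrix with $L_{kj}=\delta_{k-j}$. Since $w_m=\delta_0+\dots+\delta_m$, we have $\mathbf u=\mathbf{LF}$ and $\mathbf v=\mathbf L^\top(\mathbf 1-\mathbf F)$. For $\mathbf q\in[0,1]^n$, define

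$$\mathbf M(\mathbf q)=\operatorname{diag}(\mathbf q)\,\mathbf L+\operatorname{diag}(\mathbf 1-\mathbf q)\,\mathbf L^\top .$$

Then

$$\big[\mathbf M(\mathbf q)\mathbf F-\operatorname{diag}(\mathbf 1-\mathbf q)\mathbf L^\top\mathbf 1\big]_k=q_ku_k-(1-q_k)v_k=s_k(q_k-\eta_k).\tag{1}$$

This suggests a decoder. Given an estimate $\mathbf q$ of $\boldsymbol\eta$, solve

$$\mathbf M(\mathbf q)\hat{\mathbf F}=\operatorname{diag}(\mathbf 1-\mathbf q)\mathbf L^\top\mathbf 1,\tag{2}$$

and output $\hat p_y=\hat F_y-\hat F_{y-1}$, where $\hat F_0=0$ and $\hat F_K=1$. By (1), a distribution has posterior $\mathbf q$ exactly when its cumulative vector solves (2). A distribution of full support remains a distribution under any small change of $\mathbf F$, so we obtain the following criterion.

**Lemma 1 (criterion)** *Let $D(\mathbf p)=\det\mathbf M(\boldsymbol\eta(\mathbf p))$. If $D(\mathbf p)\ne0$, no other distribution has the same posterior as $\mathbf p$. If $D(\mathbf p)=0$ and $\mathbf p$ has full support, a whole segment of distributions through $\mathbf p$ has the same posterior.*

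## 3 Lossless costs

### 3.1 Concave costs

We begin with the easiest case, which includes $0<\alpha\le1$.

**Theorem 2 (concave costs)** *If $c$ is concave, $\mathbf M(\mathbf q)$ is invertible for every $\mathbf q\in[0,1]^n$. Hence the cost is lossless for every $K$.*

PROOF The diagonal entries equal $w_0$. Since $\delta_m\le0$ for $m\ge1$, the absolute values of the other entries in row $k$ sum to

$$q_k(w_0-w_{k-1})+(1-q_k)(w_0-w_{n-k})<w_0 .$$

The matrix is strictly diagonally dominant. ∎

### 3.2 Between the absolute and the squared cost

For convex costs, $\mathbf M(\mathbf q)$ can be singular. For example, with $K=3$, $\alpha=\log_23$ and $\mathbf q=(0,1)$, all its entries equal one. This $\mathbf q$ is not rank-monotonic, and we now show that rank-monotonicity removes the difficulty. Consider the nonzero costs of the form

$$c(t)=at+\int_0^\infty\big(e^{-\lambda t}-1+\lambda t\big)\,d\Lambda(\lambda),\tag{3}$$

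where $a\ge0$ and $\Lambda$ is a positive measure on $(0,\infty)$ with $\int\min(\lambda,\lambda^2)\,d\Lambda<\infty$. They include the absolute cost and $t-\log(1+t)$. They also include $t^\alpha$ for $1<\alpha<2$, with $a=0$ and $d\Lambda=\lambda^{-\alpha-1}d\lambda/\Gamma(-\alpha)$. Define

$$\kappa=a+\int_0^\infty\big(\lambda-2\tanh(\lambda/2)\big)\,d\Lambda(\lambda)>0 .$$

**Theorem 3 (stable decoding)** *Let $c$ have the form (3), and let $\mathbf q\in[0,1]^n$ be rank-monotonic. Then $\mathbf M(\mathbf q)$ is invertible, and for every distribution $\mathbf p$ the decoder (2) satisfies*

$$\|\hat{\mathbf p}-\mathbf p\|_2\le\frac2\kappa\Big(\sum_{k=1}^ns_k^2\,(q_k-\eta_k)^2\Big)^{1/2}.\tag{4}$$

*In particular, the cost is lossless for every $K$. No constant smaller than $2/\kappa$ is valid for all $K$.*

PROOF Take any $\mathbf h\in\mathbb R^n$, extended by zero to all integers, and let $\mathbf e=\mathbf M(\mathbf q)\mathbf h$. We shall prove

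$$\sum_k(h_k-h_{k-1})^2\le\frac4{\kappa^2}\sum_ke_k^2 .\tag{5}$$

Invertibility follows at once, and (4) follows from (1) with $\mathbf h=\mathbf F-\hat{\mathbf F}$. The plan is to multiply $\mathbf e$ by a sequence for which the part depending on $\mathbf q$ has a definite sign.

Let $\gamma$ be the finite measure on $(0,1)$ obtained from $\frac{(1-r)^2}{1+r}\,d\Lambda(\lambda)$ by the substitution $r=e^{-\lambda}$. Taking differences in (3) gives

$$\delta_0=\kappa+\int d\gamma,\qquad \delta_m=\int(1+r)r^{m-1}\,d\gamma(r)\quad(m\ge1).\tag{6}$$

For every integer $k$, put

$$S_k=\tfrac12\sum_{m\ge0}\delta_m(h_{k-m}+h_{k+m}),\qquad A_k=\tfrac12\sum_{m\ge0}\delta_m(h_{k-m}-h_{k+m}).$$

Set $\sigma_k=2q_k-1$ for $1\le k\le n$, $\sigma_k=1$ for $k\le0$, and $\sigma_k=-1$ for $k>n$. This sequence is non-increasing. With $\mathbf e$ extended by zero,

$$e_k=S_k+\sigma_kA_k\qquad\text{for every integer }k.\tag{7}$$

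Indeed, for $k\le0$ or $k>n$ the right-hand side involves only zero entries of $\mathbf h$.

For $m\ge0$, let $b_m=\frac12\int r^m\,d\gamma$ and $b_{-1-m}=-b_m$. Define

$$I_k=\sum_mb_mh_{k-m},\qquad G_k=I_k-I_{k-1}.$$

By (6), $b_m+b_{m-1}=\frac12\operatorname{sign}(m)\,\delta_{|m|}$, and hence $A_k=I_k+I_{k-1}$. Also, $I_k\to0$ as $|k|\to\infty$. Summation by parts yields

$$\sum_k\sigma_kA_kG_k=\sum_k\sigma_k(I_k^2-I_{k-1}^2)=\sum_k(\sigma_k-\sigma_{k+1})I_k^2\ge0.\tag{8}$$

We treat the other term of (7) with Fourier series. Write $\tilde h(\theta)=\sum_kh_ke^{ik\theta}$, and let $\langle\cdot\rangle$ denote the average over $\theta\in[-\pi,\pi]$. By (6), the $S_k$ are the Fourier coefficients of $\phi\tilde h$, where

$$\phi(\theta)=\kappa+\int\operatorname{Re}\frac{1+e^{i\theta}}{1-re^{i\theta}}\,d\gamma=\kappa+\int\frac{(1-r)(1+\cos\theta)}{|1-re^{i\theta}|^2}\,d\gamma\ \ge\ \kappa .$$

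The function $\phi$ is integrable, with average $\delta_0$.

The sequence $G$ is the convolution of $\mathbf h$ with $g_m=b_m-b_{m-1}$. Here $g_0=\int d\gamma$ and $g_{\pm m}=-\frac12\int(1-r)r^{m-1}d\gamma$ for $m\ge1$, so $g$ and $G$ are absolutely summable. With $x=\sin^2(\theta/2)$, summing the geometric series gives

$$\tilde g(\theta)=\int\frac{2(1+r)\,x}{(1-r)^2+4rx}\,d\gamma .$$

The denominator lies between $x(1+r)^2$ and $(1+r)^2$. Thus

$$Bx\le\tilde g(\theta)\le B,\qquad\text{where } B=\int\frac{2\,d\gamma}{1+r}.\tag{9}$$

Multiply (7) by $G_k$ and sum. By (8), Parseval's identity and the Cauchy–Schwarz inequality,

$$\kappa\langle\tilde g|\tilde h|^2\rangle\le\langle\phi\tilde g|\tilde h|^2\rangle=\sum_kS_kG_k\le\sum_ke_kG_k\le\langle\tilde g|\tilde e|^2\rangle^{1/2}\langle\tilde g|\tilde h|^2\rangle^{1/2}.$$

Together with (9), this gives $\kappa^2B\langle x|\tilde h|^2\rangle\le B\langle|\tilde e|^2\rangle$. Since $4x=|1-e^{i\theta}|^2$, we obtain (5) when $B>0$. When $B=0$, we have $\mathbf e=\kappa\mathbf h$, and (5) is the triangle inequality.

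For the optimality of the constant, let $h_k=(-1)^k$ for $1\le k\le n$. Choose $\mathbf p'$ of full support and set $\mathbf q=\boldsymbol\eta(\mathbf p')$, so that $\hat{\mathbf p}=\mathbf p'$. Let $\mathbf p$ have the cumulative vector $\mathbf F'+t\mathbf h$ for a small $t>0$. Any constant in (4) must then be at least $\sqrt{4n-2}\,/\|\mathbf M(\mathbf q)\mathbf h\|_2$. As $\mathbf p'$ approaches the point mass at $K$, $\mathbf M(\mathbf q)$ tends to $\mathbf L$. By (6),

$$(-1)^k(\mathbf{Lh})_k=\kappa+\int(-r)^{k-1}d\gamma\ \longrightarrow\ \kappa\qquad(k\to\infty).$$

Hence $\sqrt{4n-2}\,/\|\mathbf{Lh}\|_2\to2/\kappa$ as $n\to\infty$. ∎

For power costs, the constant has a closed form. Let $W(z)=\sum_mw_mz^m$ and $\Delta(z)=\sum_m\delta_mz^m$. In terms of the polylogarithm $\operatorname{Li}_{-\alpha}(z)=\sum_{m\ge1}m^\alpha z^m$ and the Riemann zeta function,

$$\Delta(z)=(1-z)W(z)=\frac{(1-z)^2}{z}\operatorname{Li}_{-\alpha}(z),\qquad \operatorname{Li}_{-\alpha}(-1)=(2^{\alpha+1}-1)\,\zeta(-\alpha).\tag{10}$$

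Equation (6) says that $\Delta(z)=\kappa+\int\frac{1+z}{1-rz}\,d\gamma$. Letting $z\to-1$, we get

$$\frac2\kappa=\frac1{2(2^{\alpha+1}-1)\,|\zeta(-\alpha)|}\qquad(1\le\alpha<2).$$

The constant is $2$ at $\alpha=1$ and about $4.2$ at $\alpha=3/2$. It diverges as $\alpha\to2$, because $\zeta(-2)=0$.

Theorem 3 also gives a regret bound. Suppose that a classifier outputs rank-monotonic probabilities $\mathbf q(\mathbf x)$. Its excess weighted squared loss on the extended examples is $R=\mathbb E_{\mathbf x}\sum_ks_k(q_k-\eta_k)^2$. Since $s_k\le w_{n-1}$,

$$\mathbb E_{\mathbf x}\|\hat{\mathbf p}-\mathbf p\|_2^2\le\frac{4\,w_{n-1}}{\kappa^2}\,R .$$

If $\hat{\mathbf p}$ has negative entries, projecting it onto the simplex can only decrease the left-hand side.

### 3.3 The squared cost

Although the constant above diverges, the summation by parts still works at the critical exponent.

**Theorem 4 (squared cost)** *The cost $c(t)=t^2$ is lossless for every $K$.*

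PROOF Here $\delta_0=1$ and $\delta_m=2$ for $m\ge1$. Suppose that $\mathbf M(\boldsymbol\eta)\mathbf h=\mathbf 0$. Let $\sigma_k=2\eta_k-1$, $H=\sum_kh_k$, and $I_k=\sum_{j\le k}h_j-H/2$. The $k$-th equation reads

$$H+\sigma_k(I_k+I_{k-1})=0 .$$

Multiply by $h_k=I_k-I_{k-1}$ and sum. Since $I_0^2=I_n^2=H^2/4$ and $\sigma_k$ is non-increasing,

$$0=H^2+(\sigma_n-\sigma_1)\frac{H^2}4+\sum_{k=1}^{n-1}(\sigma_k-\sigma_{k+1})I_k^2\ \ge\ \frac{H^2}2 .$$

Thus $H=0$ and $I_0=I_n=0$. Next, $s_k\sigma_k=v_k-u_k=2\sum_yyp_y-2k-1$ vanishes for at most one $k$. For all other $k$ we have $I_k=-I_{k-1}$. Working inward from both ends shows that every $I_k$ is zero. So $\mathbf h=\mathbf 0$, and Lemma 1 applies. ∎

## 4 Lossy costs

When $\alpha$ passes $2$, a zero of $W$ enters the unit disk through $-1$. The matrix $\mathbf L^{-1}$ then has exponentially large entries, and a small perturbation of $\mathbf L$ can reverse the sign of its determinant. We must show that such a perturbation comes from an actual distribution.

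We use a theorem of Peyerimhoff [10]: for $\alpha>0$, the continuation of $\sum_{m\ge0}(m+1)^\alpha z^m$ to $\mathbb C\setminus[1,\infty)$ has finitely many zeros, all negative and simple.

**Theorem 5 (steep costs)** *Let $c(t)=t^\alpha$ with $\alpha>2$. For every sufficiently large $K$, some segment of distributions of full support has a constant binary posterior.*

PROOF The function $D$ is continuous on the simplex and equals $\det\mathbf L=1$ at the point mass on $K$. If $D$ is negative somewhere, it vanishes at an interior point, and Lemma 1 applies. Appending a rank of probability zero leaves $D$ unchanged, because the new last row of $\mathbf M$ is $(0,\dots,0,1)$. So it suffices to find a negative value for every large even $K$.

We first show that $\operatorname{Li}_{-\alpha}$ has a zero in $(-1,0)$. For $2<\alpha\le3$ we have $\zeta(-\alpha)>0$. By (10), the function is then positive at $-1$, while it is negative just to the left of $0$. The claim passes from $\alpha$ to $\alpha+1$ by Rolle's theorem, since $\operatorname{Li}_{-\alpha}(0)=0$ and $\operatorname{Li}_{-\alpha-1}(z)=z\operatorname{Li}_{-\alpha}'(z)$.

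By Peyerimhoff's theorem, $W$ therefore has a simple zero $\xi\in(-1,0)$ that is its only zero in some disk $|z|\le\rho$ with $|\xi|<\rho<1$. After subtracting the pole at $\xi$, Cauchy's estimate shows that the $m$-th Taylor coefficient of $1/\Delta$ is

$$A\xi^{-m}+O(\rho^{-m}),\qquad A=-\frac1{\xi(1-\xi)W'(\xi)} .$$

These coefficients fill the lower triangular Toeplitz matrix $\mathbf L^{-1}$. Hence, uniformly in $i$ and $j$,

$$(\mathbf L^{-1})_{ij}=A\xi^{j-i}+O(\rho^{-n}).\tag{11}$$

This also holds above the diagonal, where $A\xi^{j-i}$ is bounded.

Now take $\mathbf p=(\varepsilon,0,\dots,0,1)/(1+\varepsilon)$, and let $\mathbf T$ be diagonal with $T_{kk}=w_{k-1}/w_{n-k}$. Then $(1-\eta_k)/\eta_k=\varepsilon T_{kk}$, so $D(\mathbf p)$ has the sign of

$$\det(\mathbf I+\varepsilon\,\mathbf T\mathbf L^\top\mathbf L^{-1}).$$

According to (11), write $\mathbf T\mathbf L^\top\mathbf L^{-1}=\mathbf X+\mathbf E$, where $\mathbf X$ has rank one, $\|\mathbf X\|\le n^{O(1)}|\xi|^{-n}$, and $\|\mathbf E\|\le n^{O(1)}\rho^{-n}$. With $N=K-2$, the trace of $\mathbf X$ is

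$$\tau=A\sum_{k=1}^n\frac{w_{k-1}}{w_{n-k}}\sum_{i=k}^n\delta_{i-k}\,\xi^{k-i}=A\,\xi^{-N}\sum_{\substack{l,j\ge0\\ l+j\le N}}w_l\,\xi^{l+j}\,\frac{\delta_{N-l-j}}{w_{N-l}} .$$

The terms of the last sum with $l+j>N/2$ are exponentially small. For the others, we use $w_m=\alpha(m+\frac12)^{\alpha-1}(1+O(m^{-2}))$ and $\delta_m=\alpha(\alpha-1)m^{\alpha-2}(1+O(m^{-2}))$ to get

$$\frac{\delta_{N-l-j}}{w_{N-l}}=\frac{\alpha-1}N\left[1+\frac{l-(\alpha-2)j-(\alpha-1)/2}N+O\!\left(\frac{(1+l+j)^2}{N^2}\right)\right].$$

The error term contributes $O(N^{-3})$ to the sum. The explicit terms can be summed over all $l,j\ge0$ with an exponentially small error. Because $\sum_lw_l\xi^l=W(\xi)=0$, only the term $l/N$ in the bracket survives. Using $\sum_llw_l\xi^l=\xi W'(\xi)$ and $\sum_j\xi^j=1/(1-\xi)$, we find

$$\tau=-\frac{(\alpha-1)\,\xi^{-N}}{(1-\xi)^2N^2}\,\big(1+O(1/N)\big).$$

For large even $K$, the trace is negative, and we may choose $\varepsilon=-2/\tau>0$. Let $\mathbf J=\mathbf I+\varepsilon\mathbf X$. Since $\mathbf X$ has rank one, $\det\mathbf J=-1$ and $\mathbf J^2=\mathbf I$. Moreover, $\|\mathbf J\|\le n^{O(1)}$ and $\varepsilon\|\mathbf E\|\le n^{O(1)}(|\xi|/\rho)^n$. Thus $\|\varepsilon\mathbf{JE}\|<1$ for large $n$, and

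$$\det(\mathbf J+\varepsilon\mathbf E)=-\det(\mathbf I+\varepsilon\mathbf{JE})<0 .\qquad∎$$

## 5 The limit of many ranks

Theorem 5 does not say how far apart the confused distributions are. To study this, we place rank $y$ at $y/K$ and let $K$ grow. Assume $\alpha>1$ and write $\beta=\alpha-1$. For a finite, possibly complex, measure $\mu$ on $[0,1]$, define

$$u_\mu(t)=\int(t-y)_+^\beta\,d\mu(y),\qquad v_\mu(t)=\int(y-t)_+^\beta\,d\mu(y)\qquad(t\in\mathbb R).$$

The function $u_\mu$ determines $\mu$, since the Laplace transform of $t_+^\beta$ does not vanish.

For a distribution $\mu$, the limiting posterior is $v_\mu/(u_\mu+v_\mu)$. We call two distributions *equivalent* if $u_{\mu'}v_\mu=u_\mu v_{\mu'}$ on $\mathbb R$. Considering $t$ on either side of the atom shows that a point mass is equivalent only to itself. For any other $\mu$, the ratio $u_\mu/(u_\mu+v_\mu)$ is the distribution function whose quantiles are the $L^\alpha$-quantiles of $\mu$ (see Jones [11]). Equivalence thus means equality of the $L^\alpha$-quantiles at all levels.

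**Theorem 6 (number of lost parameters)** *Let $\alpha>1$ and $d=\lceil\alpha/2\rceil-1$. The distributions on $[0,1]$ equivalent to a given $\mu$ form a convex set of dimension at most $2d$. If $\mu$ dominates a positive multiple of Lebesgue measure on $[0,1]$, the dimension is exactly $2d$.*

The proof starts with a classical device for generalized Abel equations, which converts them to boundary problems for analytic functions [12].

PROOF We may assume that $\mu$ is not a point mass, so $u_\mu+v_\mu>0$. Convexity is clear. For $\operatorname{Im}z\ge0$, let

$$\Phi_\mu(z)=\int(z-y)^\beta\,d\mu(y),$$

with arguments taken in $[0,\pi]$. This function is continuous, analytic in the open half-plane, and asymptotic to $z^\beta$ at infinity. On the real line, $\Phi_\mu=u_\mu+e^{i\pi\beta}v_\mu$.

If $\mu'$ is equivalent to $\mu$, then $u_{\mu'}=\psi u_\mu$ and $v_{\mu'}=\psi v_\mu$ for the continuous real function $\psi=(u_{\mu'}+v_{\mu'})/(u_\mu+v_\mu)$. Hence $\Phi_{\mu'}=\psi\Phi_\mu$ on $\mathbb R$.

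First suppose that $\alpha$ is not an even integer. Then $\pi\beta=2\pi d+\varphi$ with $|\varphi|<\pi$. Along the real line, $\Phi_\mu$ is nonzero, stays in the cone spanned by $e^{i\varphi}$ and $1$, and changes its argument by $-\varphi$. Along a large semicircle, its argument changes by $\pi\beta$. So it has exactly $d$ zeros in the upper half-plane, counted with multiplicity. Let $Q$ be the monic real polynomial of degree $2d$ with these zeros and their conjugates. The function $Q\Phi_{\mu'}/\Phi_\mu$ is analytic in the half-plane, continuous and real on $\mathbb R$, and asymptotic to $z^{2d}$. By Schwarz reflection and Liouville's theorem, $Q\psi$ is a monic real polynomial of degree $2d$.

Next suppose that $\alpha=2d+2$. Then $\Phi_\mu$ is a monic real polynomial of degree $2d+1$ with positive derivative on $\mathbb R$. Thus $\Phi_\mu(z)=(z-t_0)Q(z)$, where $t_0$ is real and $Q$ has $d$ zeros in each open half-plane. The polynomial $\Phi_{\mu'}=\psi\Phi_\mu$ also vanishes at $t_0$, so $Q\psi$ is again a monic real polynomial of degree $2d$.

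In both cases, the map $\mu'\mapsto Q\psi$ is affine and one-to-one. This proves the upper bound.

For the lower bound, we show that each zero can be divided out. Let $\omega$ be a complex measure with $|\omega|\le C\mu$, and let $\Phi_\omega(z_0)=0$ with $\operatorname{Im}z_0>0$. Define

$$H(y)=(z_0-y)^{-\alpha}\int_{[0,y]}(z_0-x)^\beta\,d\omega(x).$$

This function has bounded variation, and vanishes for $y<0$ and for $y\ge1$. So $\nu=dH$ is a measure on $[0,1]$ of total mass zero. The product rule gives

$$d\omega=(z_0-y)\,d\nu-\alpha H(y)\,dy.\tag{12}$$

Since $H$ is bounded and $\mu$ dominates a multiple of Lebesgue measure, (12) implies $|\nu|\le C'\mu$. Integration by parts yields

$$\alpha\int(t-y)_+^\beta H\,dy=\int(t-y)_+^\alpha\,d\nu,\qquad \alpha\int(y-t)_+^\beta H\,dy=-\int(y-t)_+^\alpha\,d\nu .$$

Combining these with (12), we obtain

$$u_\omega(t)=(z_0-t)\,u_\nu(t),\qquad v_\omega(t)=(z_0-t)\,v_\nu(t).$$

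It follows that $\Phi_\omega(z)=(z_0-z)\Phi_\nu(z)$ on $\mathbb R$, and hence on the half-plane. The step can therefore be repeated up to the multiplicity of $z_0$.

Start from $\omega=\mu$. For each zero $z_l$ in the upper half-plane and each $j$ from $1$ to its multiplicity, we get a measure $\nu_{lj}$ of mass zero whose functions $u,v$ are those of $\mu$ times $(z_l-t)^{-j}$. There are $d$ such measures. For all small complex $a_{lj}$, the measure $\mu+\operatorname{Re}\sum a_{lj}\nu_{lj}$ is a distribution equivalent to $\mu$, with

$$\psi(t)=1+\operatorname{Re}\sum a_{lj}(z_l-t)^{-j}.$$

By the uniqueness of partial fractions, different coefficients give different distributions. The dimension is thus $2d$. ∎

The uniform distribution displays the critical exponent directly. There, $\Phi_\mu(z)=\big(z^\alpha-(z-1)^\alpha\big)/\alpha$, whose zeros in the open upper half-plane are given by $(z-1)/z=e^{2\pi ij/\alpha}$ for integers $0<j<\alpha/2$. The first one appears as $\alpha$ passes $2$.

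We now return to finitely many ranks, and compare distributions by the normalized earth mover's distance $\operatorname{dist}(\mathbf p,\mathbf p')=K^{-1}\sum_k|F_k-F_k'|$.

**Theorem 7 (recovery uniformly in $K$)** *Let $c(t)=t^\alpha$ with $\alpha>1$. The following holds if and only if $\alpha\le2$: for every sequence of pairs $(\mathbf p,\mathbf p')$, with any numbers of ranks, $\|\boldsymbol\eta(\mathbf p)-\boldsymbol\eta(\mathbf p')\|_\infty\to0$ implies $\operatorname{dist}(\mathbf p,\mathbf p')\to0$.*

PROOF Suppose that $K\to\infty$ and that $\mathbf p$, placed on the points $y/K$, converges weakly to $\mu$. Since $\alpha m^\beta\le w_m\le\alpha(m+1)^\beta$ and $(t-y)_+^\beta$ is uniformly continuous on $[0,1]^2$,

$$\max_k\Big|\frac{u_k}{\alpha K^\beta}-u_\mu(k/K)\Big|\to0,\tag{13}$$

and likewise for $v_k$. If also $\mathbf p'\to\mu'$, then $\operatorname{dist}(\mathbf p,\mathbf p')$ tends to the earth mover's distance between $\mu$ and $\mu'$.

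For $\alpha>2$, discretize two different equivalent distributions from Theorem 6. Their functions $u+v$ are bounded away from zero on $[0,1]$. By (13), the difference of the posteriors tends to zero, while the distance does not.

For $\alpha\le2$, suppose that the difference of the posteriors tends to zero while the distance stays above some $\epsilon>0$. If $K$ is bounded along a subsequence, compactness contradicts Theorem 1. Otherwise, pass to weak limits $\mu\ne\mu'$. We have

$$u_k'v_k-u_kv_k'=s_ks_k'(\eta_k-\eta_k'),\qquad s_k,s_k'\le\alpha K^\beta .$$

By (13), $u_{\mu'}v_\mu=u_\mu v_{\mu'}$ on $[0,1]$, and both sides vanish elsewhere. So the limits are equivalent, which contradicts Theorem 6 with $d=0$. ∎

## 6 Conclusion

We studied how much of the rank distribution survives in the optimal classifier for the extended binary problem. Among power costs, all of it survives for every number of ranks exactly up to the squared cost. From the absolute cost up to, but not including, the squared cost, rank-monotonic estimates can be decoded with a sharp error bound. Beyond the squared cost, different distributions can lead to the same optimal classifier under every margin loss, and with many ranks, distributions that are far apart can have nearly identical posteriors. We have not classified all lossless cost matrices, nor found the smallest lossy $K$ for a general $\alpha>2$.
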